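\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,a4wide,dsfont}

\theoremstyle{plain}
\newtheorem{theo}{Theorem}
\newtheorem{lemma}[theo]{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\1}{\mathds{1}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\hb}{\hat\beta_n}

\begin{document}
\setlength\parindent{0pt}
\setlength\parskip{4pt}

\centerline{{\Large Smallest exceptional events for moment bounds in the Cox model}}

\vskip 6mm
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\noindent ABSTRACT

Durot and Musta (2019a) bounded the root-$n$ moments of the maximum partial likelihood estimator and of the Breslow estimator outside exceptional events of vanishing probability. We ask how small these events can be, under the same moment conditions and with nonsingular information. For the regression estimator the least possible probability is $\rho_0^{n+o(n)}$, where $\rho_0$ is explicit and equals the censoring probability if the covariates have a density. When a positive fraction of subjects reaches the end $\tau$ of the study, the Breslow estimator has the same rate if the covariates have all exponential moments, but not in general. For one covariate, under two positivity conditions at $\tau$, we find its exact rate for every moment order. In one example, bounding all moments costs about $0.1^n$ for the first estimator and $0.9^n$ for the second. Finally, suppose that the covariates are bounded, the hazard is positive at $\tau$, and the probability of being at risk vanishes like $(\tau-t)^\gamma$ with $0<\gamma<1$. Then the least probability for the Breslow estimator is exponentially small up to moment order $2/\gamma$. For higher orders it is a power of $n$, which we determine.

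\vskip 4mm
\noindent 1. INTRODUCTION

Let $X$ be a survival time, $C$ a censoring time and $Z\in\R^d$ a vector of covariates, with $X$ and $C$ conditionally independent given $Z$. The data are $n$ independent copies $(T_i,\Delta_i,Z_i)$ of $(T,\Delta,Z)$, where $T=X\wedge C$ and $\Delta=\1_{\{X\le C\}}$. An observation with $\Delta=1$ is called a failure. We write $P$ for the law of one observation, $\p_n$ for the empirical measure and $\tau$ for the right end point of the support of $C$. In the model of Cox (1972), the hazard of $X$ given $Z=z$ is $\lambda_0(t)e^{\beta_0'z}$, so that
\begin{equation}\label{model}
P(\Delta=1,\,T\in\mathrm dt,\,Z\in\mathrm dz)=e^{\beta_0'z}\,P(T\ge t,\,Z\in\mathrm dz)\,\lambda_0(t)\dd t .
\end{equation}
We set $\Lambda_0(t)=\int_0^t\lambda_0(u)\dd u$ and use the following conditions.
\begin{itemize}
\item[(B1)] $\tau<\infty$ and $\lambda_0$ is continuous on $[0,\tau]$.
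\item[(B2)] For some $\epsilon>0$, the variable $F(Z)=e^{\beta_0'Z+2\epsilon|Z|}$ has finite moments of all orders.
\item[(B3)] The information matrix $\Sigma=\E[\Delta\,\mathrm{Var}(Z\mid T,\Delta)]$ is nonsingular.
\item[(B4)] $P(T=\tau)>0$.
\end{itemize}
This is the setting of Durot and Musta (2019a). Conditions (B1) and (B4) correspond to their (A1) and their continuity assumption, and (B3) is used in their proofs. Condition (B2) is equivalent to their (A2)--(A4), because $e^{2\epsilon|z|}\le\sum_{k,\pm}e^{\pm2\epsilon\sqrt d\,z_k}$ and exponentials dominate powers. It allows $\beta_0'Z$ to have a heavy lower tail.

With $\Phi_n(t;\beta)=n^{-1}\sum_j\1_{\{T_j\ge t\}}e^{\beta'Z_j}$, the log partial likelihood and the Breslow estimator are
\[
\ell_n(\beta)=\sum_{i=1}^n\Delta_i\big\{\beta'Z_i-\log\big(n\Phi_n(T_i;\beta)\big)\big\},\qquad
\Lambda_n(t)=\sum_{i=1}^n\frac{\Delta_i\1_{\{T_i\le t\}}}{n\Phi_n(T_i;\hb)},
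\]
where $\hb$ maximizes the concave function $\ell_n$. Let $W_n=\sup_{0\le t<\tau}|\Lambda_n(t)-\Lambda_0(t)|$. We say that $\hb$ exists if $\ell_n$ has a unique maximizer. Otherwise $|\hb|$, $|\hb-\beta_0|$, $\Lambda_n(\tau)$ and $W_n$ are all taken to be $+\infty$.

For $p\ge1$, call a sequence of events $(A_n)$ \emph{$p$-admissible} for $\hb$, respectively for $\Lambda_n$, if
\[
\limsup_{n\to\infty}\E\big[\1_{A_n}n^{p/2}|\hb-\beta_0|^p\big]<\infty,
\quad\text{respectively}\quad
\limsup_{n\to\infty}\E\big[\1_{A_n}n^{p/2}W_n^p\big]<\infty .
\]
The two theorems of Durot and Musta (2019a), motivated by the study of isotonic hazard estimators in Durot and Musta (2019b), provide admissible sequences with $\p(A_n^c)\to0$. They give no rate. The strength of such a bound depends on how little is discarded, so we study
\[
\rho_\beta(p)=\inf\Big\{\limsup_{n\to\infty}\p(A_n^c)^{1/n}:\ (A_n)\text{ is $p$-admissible for }\hb\Big\}
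\]
and the analogous quantity $\rho_\Lambda(p)$ for $\Lambda_n$. Both are nondecreasing in $p$.

The limit laws of the estimators are due to Tsiatis (1981) and Andersen and Gill (1982). Negri and Nishiyama (2017) study moment convergence of $Z$-estimators, with Cox regression as an application. It is well known that $\hb$ may fail to exist; see Bryson and Johnson (1981), Jacobsen (1989) and, for dimension proportional to $n$, Ye, Zhang and Zhou (2022). Kuchibhotla (2018) gives deterministic local bounds for $\hb$, and Hohmann (2019) studies large deviations of an estimated cumulative hazard. For the Kaplan--Meier estimator, the effect of a vanishing risk set was analysed by Gill (1983) and Chen and Lo (1997). To our knowledge, the least size of the exceptional events has not been determined before. We use Sanov's theorem in the classical way, through semicontinuous functionals of $\p_n$, as in Groeneboom, Oosterhoff and Ruymgaart (1979). A deterministic inequality, Lemma \ref{lem:det}, makes this possible for unbounded covariates and small risk sets.

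\vskip 4mm
\noindent 2. MAIN RESULTS

We begin with the regression parameter. For a unit vector $\theta$ and a nonincreasing function $g:[0,\tau]\to[-\infty,\infty]$, let
\[
D_{\theta,g}=\{(t,\delta,z):\ \theta'z\le g(t),\text{ with equality if }\delta=1\},\qquad
\rho_0=\sup_{\theta,g}P(D_{\theta,g}).
\]

\begin{theo}\label{th:beta}
Assume (B1)--(B3). Then $0<\rho_0<1$, the probability that $\hb$ does not exist is at least $\rho_0^n$, and
\begin{equation}\label{tail}
\lim_{K\to\infty}\limsup_{n\to\infty}\p(|\hb|>K)^{1/n}=\rho_0 .
\end{equation}
For every $p\ge1$, the events $\{|\hb|\le n\}$ are $p$-admissible for $\hb$, and $\rho_\beta(p)=\rho_0$. If the law of $Z$ gives no mass to any affine hyperplane, then $\rho_0=P(\Delta=0)$.
\end{theo}

Thus, on the exponential scale, nonexistence is the only obstruction for $\hb$. The Breslow estimator can also be affected by samples in which nobody reaches the end of the study.

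\begin{theo}\label{th:breslow}
Assume (B1)--(B4) and let $\rho_1=\max\{\rho_0,P(T<\tau)\}<1$. For every $p\ge1$, the events $\{\Lambda_n(\tau)\le n^2\}$ are $p$-admissible for $\Lambda_n$,
\begin{equation}\label{n2}
\limsup_{n\to\infty}\p(\Lambda_n(\tau)>n^2)^{1/n}\le\rho_1,
\end{equation}
and $\rho_0\le\rho_\Lambda(p)\le\rho_1$. If $\E[\Delta e^{-q\beta_0'Z}]<\infty$ for all $q\ge1$, then $\rho_\Lambda(p)=\rho_0$.
\end{theo}

The last condition holds for bounded and for Gaussian covariates. For $d=1$ we can also compute $\rho_\Lambda(p)$ when it fails. The case $\beta_0=0$ is covered by Theorem \ref{th:breslow}, so after a change of sign we take $\beta_0>0$. Let
\[
\kappa=\sup\{a\ge0:\ \E[e^{(\beta_0-a)Z}]<\infty\}\in[\beta_0,\infty].
\]
Theorem \ref{th:breslow} also covers $\kappa=\infty$. For a law $Q$ of $(t,\delta,z)$, let $H(Q)$ be its relative entropy with respect to $P$, and define the score of $Q$ by
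\[
U(Q,b)=\int\delta\,\{z-m_Q(t;b)\}\dd Q(t,\delta,z),\qquad
m_Q(s;b)=\frac{\int_{\{t\ge s\}}ze^{bz}\dd Q}{\int_{\{t\ge s\}}e^{bz}\dd Q}.
\]
In particular, $nU(\p_n,b)$ is the derivative of $\ell_n$ at $b$. Let $\mathcal Q$ be the set of laws concentrated on $\{t\le t_0,\,|z|\le L\}$ for some $t_0<\tau$ and $L<\infty$. With $\inf\emptyset=\infty$, put
\[
I(b)=\inf\{H(Q):\ Q\in\mathcal Q,\ U(Q,b)>0\},\qquad
r(p)=\inf_{b>\kappa/p}\ \frac{pb}{pb-\kappa}\,I(b).
\]

\begin{theo}\label{th:exact}
Assume (B1)--(B3), $d=1$, $\beta_0>0$ and $\kappa<\infty$. Suppose that $\lambda_0(\tau)>0$ and that $\p(C=\tau\mid Z)$ is bounded below by a positive constant, so that (B4) holds. Then, for every $p\ge1$,
\[
\rho_\Lambda(p)=\max\{\rho_0,\,e^{-r(p)}\}.
\]
If in addition $C$ is independent of $Z$, then $\lim_{p\to\infty}\rho_\Lambda(p)=\rho_1$.
\end{theo}

Hence neither bound in Theorem \ref{th:breslow} can be improved uniformly in $p$. The second rate comes from samples in which all subjects but one leave early, and the remaining subject has a very low risk but fails nevertheless. For $d\ge2$ and a heavy lower tail we have only the bounds of Theorem \ref{th:breslow}.

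\emph{Example.} Let $\lambda_0=1$, $\beta_0=1$, $C=\tau$, and let $-Z$ be standard exponential. Then (B1)--(B4) hold, $\kappa=2$, and $\rho_0=P(T=\tau)=(1-e^{-\tau})/\tau$. For $\tau=10$, the best rate for a sequence that is admissible for all $p$ is $\rho_0\approx0.1$ for $\hb$ and $1-\rho_0\approx0.9$ for $\Lambda_n$.

For large $\tau$ the two rates differ at every order, including $p=1$. To see this, let $Q_\eta$ be the law of $(\zeta_1,1,-\zeta_1-\eta\zeta_2)$, with $\zeta_1,\zeta_2$ independent and uniform on $[0,1]$. We have $U(Q_0,3)>0$ and $|U(Q_\eta,3)-U(Q_0,3)|\le\eta$. For a small fixed $\eta>0$ this gives $r(p)\le r(1)\le3H(Q_\eta)$. The bound is finite and does not depend on $\tau>1$, whereas $\rho_0\to0$ as $\tau\to\infty$.

The next theorem shows how far (B4) can be relaxed, and at what cost.

\begin{theo}\label{th:noatom}
Assume (B1) and (B3), that $Z$ is bounded, that $\lambda_0(\tau)>0$, and that for some $\gamma>0$ the ratio $P(T\ge t)/(\tau-t)^\gamma$ is bounded away from $0$ and $\infty$ on $[0,\tau)$. Let $p\ge1$.
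\begin{itemize}
\item[(i)] If $\gamma<1$ and $p\le2/\gamma$, then $\rho_\Lambda(p)=\rho_0$.
\item[(ii)] If $\gamma<1$ and $p>2/\gamma$, let
\[
\alpha=\frac{p(1-\gamma)}{2\{\gamma(p-1)-1\}}.
\]
Some $p$-admissible sequence for $\Lambda_n$ satisfies $\p(A_n^c)=O(n^{-\alpha})$, and every such sequence satisfies $\liminf_n n^\alpha\p(A_n^c)>0$.
\item[(iii)] If $\gamma\ge1$, every $p$-admissible sequence for $\Lambda_n$ satisfies $\p(A_n)\to0$.
\end{itemize}
\end{theo}

For instance, if $\gamma=1/2$, moments up to order four require only an exponentially small exceptional event. Order $p>4$ requires probability of exact order $n^{-p/(2p-6)}$. The boundary $\gamma=1$ in (iii) is the familiar finite variance boundary from the Kaplan--Meier literature, and we include it for completeness.

Theorems \ref{th:beta} and \ref{th:exact} rest on the following inequality, which holds for every data set. Define
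\[
\pi_{ij}(\beta)=\frac{\1_{\{T_j\ge T_i\}}e^{\beta'Z_j}}{n\Phi_n(T_i;\beta)},\qquad
\Psi(Q,\theta)=\iint\delta\,\1_{\{u>t\}}(\theta'y-\theta'z)^+\dd Q(u,\tilde\delta,y)\dd Q(t,\delta,z).
\]

\begin{lemma}\label{lem:det}
For every $\beta\in\R^d$ and every $\mathcal I\subseteq\{1,\dots,n\}$,
\begin{equation}\label{hardy}
\sum_{i\in\mathcal I}\sum_{j=1}^n\pi_{ij}(\beta)\,(\beta'Z_i-\beta'Z_j)^+\le22\sqrt{n|\mathcal I|}.
\end{equation}
If $\psi_n=\min_{|\theta|=1}\Psi(\p_n,\theta)>0$, then $\hb$ exists and $|\hb|\le22/\psi_n$.
\end{lemma}

\vskip 4mm
\noindent 3. PROOFS

\begin{proof}[Proof of Lemma \ref{lem:det}]
Call $\lfloor\beta'Z_i\rfloor$ the level of subject $i$. Let $n_k$ be the number of subjects of level $k$, and $s_k$ the number of those in $\mathcal I$. List the latter in order of nonincreasing $T_i$. If $i$ is the $a$th in this list, its risk set contains at least $a$ subjects of level $k$. For $h\ge0$, the sum of $\pi_{ij}(\beta)$ over subjects $j$ of level $k-h$ is therefore at most
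\[
\min\{1,\,e^{1-h}n_{k-h}/a\}\le(e^{1-h}n_{k-h}/a)^{1/2}.
\]
For these subjects $(\beta'Z_i-\beta'Z_j)^+\le h+1$, and levels above $k$ contribute nothing. Since $\sum_{a\le s}a^{-1/2}\le2\sqrt s$, the Cauchy--Schwarz inequality bounds the left side of \eqref{hardy} by
\[
2\sqrt e\sum_{h\ge0}(h+1)e^{-h/2}\sum_k\sqrt{s_kn_{k-h}}
\le\frac{2\sqrt e}{(1-e^{-1/2})^2}\sqrt{n|\mathcal I|}\le22\sqrt{n|\mathcal I|}.
\]
Now let $K>22/\psi_n$ and $|\theta|=1$. On the risk set of $i$, both $\pi_{ij}(K\theta)$ and $(\theta'Z_j-\theta'Z_i)^+$ are nondecreasing functions of $\theta'Z_j$. Chebyshev's sum inequality gives
\[
\sum_j\pi_{ij}(K\theta)(\theta'Z_j-\theta'Z_i)^+\ge\frac1n\sum_j\1_{\{T_j>T_i\}}(\theta'Z_j-\theta'Z_i)^+ .
\]
Together with \eqref{hardy}, this yields
\[
\theta'\nabla\ell_n(K\theta)=\sum_i\Delta_i\sum_j\pi_{ij}(K\theta)\,\theta'(Z_i-Z_j)\le\frac{22n}K-n\psi_n<0 .
\]
By concavity, the maximizers of $\ell_n$ form a nonempty subset of $\{|\beta|<K\}$. If there were two, the analytic function $\ell_n$ would be constant on the whole line through them, which is impossible. Let $K\downarrow22/\psi_n$.
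\end{proof}

Below, $\lesssim$ denotes an inequality up to a constant that does not depend on $n$. We call a sequence \emph{negligible} if it is $O(n^{-q})$ for every $q$. We use two standard tools.

\emph{Sanov's theorem.} Give $[0,\tau]\times\{0,1\}\times\R^d$ its usual topology, except that $\tau$ is made an isolated point of $[0,\tau]$. This space is Polish. In the weak topology $H$ has compact level sets, and $\limsup_n n^{-1}\log\p(\p_n\in\Gamma)\le-\inf_\Gamma H$ for closed $\Gamma$ (Dembo and Zeitouni (1998), Theorem 6.2.10). We need the following consequence.
\begin{itemize}
\item[(S)] Let $B_n$ be sets of samples of size $n$ with $\limsup_n\p(B_n)^{1/n}\ge e^{-r}>0$. Then, along a subsequence, there are samples in $B_n$ whose empirical measures converge weakly to a law $Q$ with $H(Q)\le r$.
\end{itemize}
Indeed, let $\Gamma_k$ be the closure of the set of empirical measures of samples in $\bigcup_{n\ge k}B_n$. The compact sets $\Gamma_k\cap\{H\le r\}$ are nonempty and nested, and any $Q$ in their intersection will do. We also recall that $Q(D)=1$ implies $H(Q)\ge-\log P(D)$.

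\emph{A martingale inequality.} Let $Y(t)=\sum_i\1_{\{T_i\ge t\}}$, $S(t)=n\Phi_n(t;\beta_0)$ and $N(t)=\sum_i\Delta_i\1_{\{T_i\le t\}}$. The compensator of $N$ is $\int_0^tS\dd\Lambda_0$. For a predictable $\{0,1\}$-valued process $\chi$ that vanishes when $Y=0$, put
\[
M_\chi(t)=\int_0^t\frac\chi S\dd N-\int_0^t\chi\dd\Lambda_0 .
\]
In our applications $\chi/S$ is bounded. The Burkholder--Rosenthal inequality (Dzhaparidze and Valkeila (1990), Lemma 2.1) gives, for $p\ge2$,
\begin{equation}\label{ros}
\E\sup_{t\le\tau}|M_\chi(t)|^p\lesssim\E\Big(\int_0^\tau\frac\chi S\dd\Lambda_0\Big)^{p/2}+\E\int_0^\tau\frac{\chi}{S^{p-1}}\dd\Lambda_0 .
\end{equation}
Let $\tilde\Lambda_n(t)=\int_0^tS^{-1}\dd N$ and $\tilde W_n=\sup_{t<\tau}|\tilde\Lambda_n(t)-\Lambda_0(t)|$. If $\chi=1$ at all failure times, then
\begin{equation}\label{oracle}
\tilde W_n\le\sup_{t\le\tau}|M_\chi(t)|+\int_0^\tau(1-\chi)\dd\Lambda_0 .
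\end{equation}

\begin{proof}[Proof of Theorem \ref{th:beta}]
\emph{Step 1: nonexistence.} Suppose that all observations lie in $D_{\theta,g}$. If $\Delta_i=1$ and $T_j\ge T_i$, then $\theta'Z_j\le g(T_j)\le g(T_i)=\theta'Z_i$. Hence $\theta'\nabla\ell_n\ge0$ everywhere, and $\hb$ does not exist. This proves the bound $\rho_0^n$, and therefore
\begin{equation}\label{lower}
\rho_\beta(p)\ge\rho_0,\qquad\rho_\Lambda(p)\ge\rho_0 .
\end{equation}
Taking $g=+\infty$ gives $\rho_0\ge P(\Delta=0)\ge\p(X>\tau)>0$. We write $r_0=-\log\rho_0$.

Only countably many level sets of $g$ have positive Lebesgue measure, and $X$ has a density given $Z$. If $Z$ gives no mass to hyperplanes, it follows that $P(\Delta=1,\theta'Z=g(T))=0$. In that case $\rho_0=P(\Delta=0)$.

\emph{Step 2: laws with $\Psi=0$.} Let $Q\ll P$ and $|\theta|=1$. For $s\in\R$, let $h_\theta(s)$ be the $Q$-essential supremum of $\theta'z$ on $\{t>s\}$, with value $-\infty$ if this set is null. Put $g(s)=h_\theta(s-)$. By considering rational $s$, we see that $\theta'z\le g(t)$ holds $Q$-almost surely. The monotone functions $g$ and $h_\theta$ agree outside a countable set, and by \eqref{model} such a set carries no failures. Hence
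\begin{equation}\label{esssup}
\theta'z\le g(t)=h_\theta(t)\qquad\text{for $Q$-almost every failure.}
\end{equation}
If $\Psi(Q,\theta)=0$, then also $\theta'z\ge h_\theta(t)$ for almost every failure, so $Q(D_{\theta,g})=1$. Thus
\begin{equation}\label{entropy}
\Psi(Q,\theta)=0\quad\Longrightarrow\quad H(Q)\ge-\log P(D_{\theta,g})\ge r_0 .
\end{equation}

\emph{Step 3: proof of \eqref{tail}.} Denote the monotone limit in \eqref{tail} by $\rho^*$. Step 1 gives $\rho^*\ge\rho_0$. Choose $n_1<n_2<\cdots$ with $\p(|\hat\beta_{n_k}|>k)^{1/n_k}\ge\rho^*-1/k$. By Lemma \ref{lem:det}, $\psi_{n_k}\le22/k$ on these events. By (S) and compactness of the sphere, there are empirical measures $Q_k\to Q$ and unit vectors $\theta_k\to\theta$ with $\Psi(Q_k,\theta_k)\to0$ and $H(Q)\le-\log\rho^*$.

The integrand of $\Psi$ is nonnegative and jointly lower semicontinuous in the two observations and $\theta$. Therefore $\Psi(Q,\theta)=0$, and \eqref{entropy} gives $\rho^*\le P(D_{\theta,g})\le\rho_0$. This proves \eqref{tail} and shows that the supremum defining $\rho_0$ is attained. If $\rho_0=1$, then $\theta'Z=g(T)$ almost surely on $\{\Delta=1\}$. This gives $\theta'\Sigma\theta=0$, contrary to (B3).

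\emph{Step 4: moments.} For $|\beta-\beta_0|\le\epsilon$ we have
\begin{equation}\label{env}
\Phi_n(t;\beta)\le\p_nF,\qquad|\nabla_\beta\Phi_n(t;\beta)|\le\epsilon^{-1}\p_nF .
\end{equation}
By (B2) and the inequalities of Rosenthal and Markov, $\p(\p_nF>PF+1)$ is negligible. For such $\beta$ and any $L$, in the order of symmetric matrices,
\[
-\nabla^2\ell_n(\beta)=\frac12\sum_{i,j,l}\Delta_i\pi_{ij}(\beta)\pi_{il}(\beta)(Z_j-Z_l)(Z_j-Z_l)'\ \ge\ \frac{ne^{-2L|\beta|}}{2(\p_nF)^2}\,V_n,
\]
where
\[
V_n=n^{-3}\sum_{i,j,l}\Delta_i\1_{\{T_j\wedge T_l\ge T_i,\ |Z_j|\vee|Z_l|\le L\}}(Z_j-Z_l)(Z_j-Z_l)'.
\]
The matrix $V(L)=\lim_n\E V_n$ is positive definite for large $L$. Otherwise the kernels of the $V(L)$, which decrease in $L$, would share a unit vector $\theta$. Then $\theta'Z$ would be almost surely constant on $\{T\ge t\}$ for almost every failure time $t$, and \eqref{model} would give $\theta'\Sigma\theta=0$.

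Fix such an $L$ and apply the bounded differences inequality to the entries of $V_n$. We obtain $c>0$ such that, outside an event of negligible probability, all eigenvalues of $-\nabla^2\ell_n$ are at least $cn$ throughout the ball $|\beta-\beta_0|\le\epsilon$.

Next, let $\bar Z(t)=\nabla_\beta\Phi_n(t;\beta_0)/\Phi_n(t;\beta_0)$. The score $\nabla\ell_n(\beta_0)$ is the terminal value of the usual score martingale, whose jumps are $\Delta_i(Z_i-\bar Z(T_i))$. For $p\ge2$, apply in turn the Burkholder--Davis--Gundy inequality, H\"older's inequality, compensation and Jensen's inequality:
\begin{align*}
\E|\nabla\ell_n(\beta_0)|^p&\lesssim n^{p/2-1}\,\E\sum_i\Delta_i|Z_i-\bar Z(T_i)|^p\\
&=n^{p/2-1}\,\E\int_0^\tau\sum_i\1_{\{T_i\ge t\}}e^{\beta_0'Z_i}|Z_i-\bar Z(t)|^p\dd\Lambda_0(t)\\
&\le2^pn^{p/2}\Lambda_0(\tau)\,\E\big[|Z|^pe^{\beta_0'Z}\big].
\end{align*}
Let $G_n$ be the event on which $\p_nF\le PF+1$, the eigenvalue bound holds, and $|\nabla\ell_n(\beta_0)|<cn\epsilon$. Then $\p(G_n^c)$ is negligible. On $G_n$, for $|\beta-\beta_0|\le\epsilon$,
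\[
(\beta-\beta_0)'\nabla\ell_n(\beta)\le|\beta-\beta_0|\,|\nabla\ell_n(\beta_0)|-cn|\beta-\beta_0|^2 .
\]
By concavity, $\hb$ exists on $G_n$ and $|\hb-\beta_0|\le|\nabla\ell_n(\beta_0)|/(cn)<\epsilon$. Hence $(G_n)$ is $p$-admissible for every $p$. So are the events $\{|\hb|\le n\}$, because $n^{p/2}(n+|\beta_0|)^p\,\p(G_n^c)\to0$. With \eqref{tail} and \eqref{lower}, this gives $\rho_\beta(p)=\rho_0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:breslow}]
Almost surely there is no failure at $\tau$, so
\begin{equation}\label{compare}
\Lambda_n(\tau)-\Lambda_0(\tau)\le W_n\le\Lambda_n(\tau)+\Lambda_0(\tau).
\end{equation}
Choose $L$ with $s_L=P(T=\tau,|Z|\le L)>0$, and let
\[
G_n^*=G_n\cap\{\p_n(t=\tau,|z|\le L)\ge s_L/2\}.
\]
The complement of $G_n^*$ has negligible probability. On $G_n^*$ we have $\Phi_n(t;\beta)\ge c_1>0$ for $t\le\tau$ and $|\beta-\beta_0|\le\epsilon$. By \eqref{env} and the mean value theorem, $W_n\lesssim\tilde W_n+|\hb-\beta_0|$ on this event.

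Take $\chi=\1_{\{S\ge c_1n\}}$, which equals $1$ on $[0,\tau]$ when $G_n^*$ occurs. For $p\ge2$, \eqref{ros} and \eqref{oracle} give $\E[\1_{G_n^*}\tilde W_n^p]\lesssim n^{-p/2}+n^{1-p}\lesssim n^{-p/2}$. Thus $(G_n^*)$ is $p$-admissible for $\Lambda_n$ for every $p$. By \eqref{compare} and negligibility, so are the events $\{\Lambda_n(\tau)\le n^2\}$.

If $|\hb|\le K$ and some subject has $T_j=\tau$ and $|Z_j|\le L$, then $\Lambda_n(\tau)\le ne^{KL}$. Hence, for large $n$,
\[
\p(\Lambda_n(\tau)>n^2)\le\p(|\hb|>K)+(1-s_L)^n .
\]
Letting $K,L\to\infty$ gives \eqref{n2}. With \eqref{lower}, we obtain $\rho_0\le\rho_\Lambda(p)\le\rho_1$.

Under the additional condition, the identity $e^{2\epsilon|Z|}=F(Z)e^{-\beta_0'Z}$ and the Cauchy--Schwarz inequality give $\E[\Delta e^{q|Z|}]<\infty$ for all $q$. Each failure belongs to its own risk set, so $\Lambda_n(\tau)\le\sum_i\Delta_ie^{K|Z_i|}$ when $|\hb|\le K$. For $x>0$,
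\[
\p(\Lambda_n(\tau)>e^{nx})\le\p(|\hb|>K)+nP\big(\Delta e^{K|Z|}>e^{nx}/n\big).
\]
The last term decays faster than any exponential, so $\limsup_n\p(\Lambda_n(\tau)>e^{nx})^{1/n}\le\rho_0$. Choose $x>0$ with $e^{px}\rho_1<1$. By \eqref{n2} and \eqref{compare}, the contribution of $\{n^2<\Lambda_n(\tau)\le e^{nx}\}$ to $\E[n^{p/2}W_n^p]$ tends to zero. The events $\{\Lambda_n(\tau)\le e^{nx}\}$ are therefore $p$-admissible, and $\rho_\Lambda(p)=\rho_0$.
\end{proof}

For Theorem \ref{th:exact} we need a semicontinuity property of the score. Put $J(b)=\min\{I(b),r_0\}$.

\begin{lemma}\label{lem:usc}
Under the assumptions of Theorem \ref{th:exact}, let $0<b_-<b$. Let $Q_k$ be empirical measures with $U(Q_k,b)\ge0$ that converge weakly to a law $Q$ with $Q(t=\tau)=0$. Then $H(Q)\ge J(b_-)$.
\end{lemma}

\begin{proof}
We may assume that $H(Q)<r_0$, so $Q\ll P$. Since $P(\Delta=1\mid Z)\le\Lambda_0(\tau)e^{\beta_0Z}$, we have $\E e^{\beta_0\Delta|Z|}<\infty$. The entropy inequality $\int f\dd Q\le H(Q)+\log\int e^f\dd P$ then gives $\int\delta|z|\dd Q<\infty$.

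Set $m_Q(s;b)=+\infty$ when its numerator is infinite. If $Q(t\ge s)>0$, then $m_Q(s;b)>v$ if and only if $\int_{\{t\ge s\}}(z-v)e^{bz}\dd Q>0$. The function $(z-v)e^{bz}$ is continuous and bounded below. Take a Skorokhod representation $(t_k,\delta_k,z_k)\to(t,\delta,z)$ of $Q_k\to Q$. Fatou's lemma shows that
\[
\liminf_k m_{Q_k}(s_k;b)\ge m_Q(s;b)
\]
whenever $s_k\to s$, $Q(t=s)=0$ and $Q(t\ge s)>0$. Almost every failure time $s$ has the last two properties. Therefore
\[
\xi_k=\delta_k\{z_k-m_{Q_k}(t_k;b)\}\quad\text{and}\quad\xi=\delta\{z-m_Q(t;b)\}
\]
satisfy $\limsup_k\xi_k\le\xi$ almost surely.

By \eqref{hardy}, $\E[\xi_k^+\1_{\{\xi_k>v\}}]\le(22/b)\,\p(\xi_k>v)^{1/2}$ for all $v\ge0$. Thus $\E\xi_k^+\le22/b$ and the $\xi_k^+$ are uniformly integrable. Since $\E\xi_k\ge0$, we obtain
\[
\E\xi^-\le\liminf_k\E\xi_k^-\le\limsup_k\E\xi_k^+\le\min\{22/b,\ \E\xi^+\}.
\]
Hence $U(Q,b)\in[0,\infty]$, and $m_Q(s;b)$ is finite at almost every failure time $s$.

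At such an $s$, the function $m_Q(s;\cdot)$ is the derivative of a log-Laplace transform on $(0,b]$. It is strictly increasing unless $z$ is $Q$-almost surely constant on $\{t\ge s\}$. If this exception occurred at almost every failure time, \eqref{esssup} with $\theta=1$ would give $\Psi(Q,-1)=0$. By \eqref{entropy}, that would contradict $H(Q)<r_0$. Consequently $U(Q,b_-)>0$, and the negative part of its integrand is integrable.

It remains to truncate. Let $Q^{(1)}=Q(\cdot\mid z\le L_1)$. Then $m_{Q^{(1)}}\le m_Q$, so $U(Q^{(1)},b_-)>0$ for all large $L_1$. Let $Q^{(2)}=Q^{(1)}(\cdot\mid z\ge-L_2,\ t\le t_0)\in\mathcal Q$. As $L_2\to\infty$ and $t_0\uparrow\tau$, bounded convergence gives $m_{Q^{(2)}}(s;b_-)\to m_{Q^{(1)}}(s;b_-)$ wherever the limit is defined. Fatou's lemma, with the integrable minorant $-\delta(|z|+L_1)$, shows that eventually $U(Q^{(2)},b_-)>0$. Then $H(Q^{(2)})\ge I(b_-)$. Finally, $H(Q(\cdot\mid D))\to H(Q)$ as $Q(D)\to1$, because $\log(\mathrm dQ/\mathrm dP)$ is $Q$-integrable. Thus $H(Q)\ge I(b_-)$.
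\end{proof}

\begin{proof}[Proof of Theorem \ref{th:exact}]
\emph{Step 1: the lower bound.} Fix $b>\kappa/p$ and $Q\in\mathcal Q$ with $U(Q,b)>0$ and $H(Q)<\infty$. Let $Q$ be concentrated on $\{t\le t_0,|z|\le L\}$. Let $B_n$ be the event that the first $n$ observations lie in this set and $U(\p_n,b)>0$.

When sampling from $Q$, we have $U(\p_n,b)\to U(Q,b)$ almost surely. Indeed, the integrands are bounded by $2L$. By the Glivenko--Cantelli theorem, $m_{\p_n}(\cdot;b)\to m_Q(\cdot;b)$ uniformly on $\{s:Q(t\ge s)\ge\eta\}$, and the remaining times have $Q$-mass at most $\eta$. A change of measure and the law of large numbers for $\log(\mathrm dQ/\mathrm dP)$ now give $\p(B_n)\ge e^{-nH(Q)-o(n)}$.

Choose $a\in(\kappa,pb)$ and $x>H(Q)/(pb-a)$. The two conditions at $\tau$ imply that $P(\Delta=1,T>t_0\mid Z=z)\gtrsim e^{\beta_0z}$ for $z\le0$. Hence $\E[\Delta\1_{\{T>t_0\}}e^{-a_1Z}]=\infty$ for $a_1\in(\kappa,a)$. It follows that
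\[
P(\Delta=1,\ T>t_0,\ Z\le-nx)\ge e^{-anx}\qquad\text{for infinitely many }n.
\]
For these $n$, the event $B_n^*=B_{n-1}\cap\{\Delta_n=1,\,T_n>t_0,\,Z_n\le-nx\}$ has probability at least $e^{-n(H(Q)+ax)-o(n)}$.

On $B_n^*$, if $nx>L$, subject $n$ has the smallest covariate and is alone in its risk set. Adding this subject lowers all other risk set means and contributes a zero term to the score. So the score at $b$ remains positive, and either $\hb$ does not exist or $\hb>b$. In both cases $\Lambda_n(\tau)\ge e^{nbx}$.

For any $p$-admissible $(A_n)$, \eqref{compare} and Markov's inequality give $\p(A_n\cap B_n^*)\lesssim e^{-npbx}$. Since $pbx>H(Q)+ax$, we get $\p(A_n^c)\ge\p(B_n^*)/2$ for all large $n$ in the above subsequence. Thus $\rho_\Lambda(p)\ge e^{-H(Q)-ax}$. Letting $x\downarrow H(Q)/(pb-a)$ and then $a\downarrow\kappa$ gives
\[
\rho_\Lambda(p)\ge\exp\Big(-\frac{pb}{pb-\kappa}H(Q)\Big).
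\]
Optimizing over $Q$ and $b$ and using \eqref{lower} proves the lower bound.

\emph{Step 2: a tail estimate.} We show that, for all $K,x>0$,
\begin{equation}\label{joint}
\limsup_{n\to\infty}\frac1n\log\p\big(|\hb|\le K,\ \Lambda_n(\tau)>e^{nx}\big)\le-\inf_{b>0}\Big\{J(b)+\frac{\kappa x}b\Big\}.
\end{equation}
Let $v_n=nx-\log n$. On the event in \eqref{joint}, some jump of $\Lambda_n$ exceeds $e^{v_n}$. So there is a failure $i$ with
\begin{equation}\label{jump}
\hb Z_j\le-v_n\qquad\text{for all $j$ with }T_j\ge T_i .
\end{equation}
Since $\E[\Delta e^{-aZ}]<\infty$ for $0<a<\kappa$, we have
\begin{equation}\label{kappa}
P(\Delta=1,\ Z\le-y)\le e^{-\kappa y+o(y)},\qquad y\to\infty.
\end{equation}
If $-K\le\hb\le0$, then \eqref{jump} forces $Z_i\ge v_n/K$. By (B2), the probability of this decays faster than any exponential. If $0<\hb\le b_0$, then $Z_i\le-v_n/b_0$, which has probability at most $e^{-n\kappa x/b_0+o(n)}$. We fix $b_0$ so small that $\kappa x/b_0$ exceeds the infimum in \eqref{joint}.

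Cover $[b_0,K]$ by finitely many intervals $[b,\sigma b]$, with $\sigma>1$. Suppose that $\hb\in[b,\sigma b]$, and put $y_n=v_n/(\sigma b)$. Then $\Delta_i=1$ and $Z_i\le-y_n$. Moreover, the sample has the following two properties: $U(\p_n,b)\ge0$, and no subject has $T_j=\tau$ and $Z_j>-y_n$.

Let $\tilde B_{n-1}$ be the set of samples of size $n-1$ that have these two properties after some observation is added. It is a projection of a Borel set, hence universally measurable. By symmetry and independence, the probability of the present case is at most
\[
n\,P(\Delta=1,\ Z\le-y_n)\,\p(\tilde B_{n-1}).
\]
Adding one observation does not affect weak limits of empirical measures. The sets $\{t=\tau,z>-L\}$ are open, so every limit $Q$ arising from the sets $\tilde B_{n-1}$ has $Q(t=\tau)=0$. By (S) and Lemma \ref{lem:usc}, $\p(\tilde B_{n-1})\le e^{-nJ(b/\sigma)+o(n)}$. With \eqref{kappa}, the exponential decay rate in this case is at least
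\[
J(b/\sigma)+\frac{\kappa x}{\sigma b}\ \ge\ \sigma^{-2}\inf_{u>0}\Big\{J(u)+\frac{\kappa x}u\Big\}.
\]
Letting $\sigma\downarrow1$ proves \eqref{joint}.

\emph{Step 3: the upper bound.} Put $r_1=-\log\rho_1>0$ and $r=\min\{r_0,r(p)\}$. Laws in $\mathcal Q$ are concentrated on $\{t<\tau\}$, so $I(b)\ge-\log P(T<\tau)$. Hence $r\ge r_1$, and for all $b>0$,
\[
J(b)\ge r_1,\qquad J(b)\ge r\Big(1-\frac\kappa{pb}\Big)^+ .
\]
Fix $\eta\in(0,1)$ and let $x^*=(1-\eta)r/p$. For $0<x\le x^*$, a convex combination of the two bounds gives
\[
J(b)+\frac{\kappa x}b\ge\eta r_1+px\Big(1-\frac\kappa{pb}\Big)+\frac{\kappa x}b=\eta r_1+px .
\]
So the probability in \eqref{joint} is at most $e^{-n(px+\eta r_1)+o(n)}$.

Let $A_n=\{|\hb|\le K,\ \Lambda_n(\tau)\le e^{nx^*}\}$. Take a grid $0=x_0<\dots<x_m=x^*$ of mesh $h<\eta r_1/p$. For $1\le l<m$, the part of $A_n$ on which $e^{nx_l}<\Lambda_n(\tau)\le e^{nx_{l+1}}$ contributes at most $e^{n(ph-\eta r_1)+o(n)}$ to $\E[n^{p/2}W_n^p]$, and this tends to zero. By \eqref{n2}, the same holds for the part on which $n^2<\Lambda_n(\tau)\le e^{nx_1}$. The part on which $\Lambda_n(\tau)\le n^2$ is covered by Theorem \ref{th:breslow}. Thus $(A_n)$ is $p$-admissible, and
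\[
\p(A_n^c)\le\p(|\hb|>K)+e^{-n(1-\eta)r+o(n)}.
\]
Letting $K\to\infty$ and $\eta\downarrow0$ gives $\rho_\Lambda(p)\le e^{-r}=\max\{\rho_0,e^{-r(p)}\}$.

\emph{Step 4: the limit in $p$.} We have $r(p)\downarrow\inf_{b>0}I(b)\ge-\log P(T<\tau)$. We show that equality holds when $C$ is independent of $Z$. Let $Q=P(\cdot\mid T\le t_0,|Z|\le L)$, where $t_0<\tau$ is such that $\lambda_0(t_0)>0$, and $L$ is so large that $Z$ is nondegenerate on $[-L,L]$. For $s<t_0$, put
\[
c_s=\frac{\p(C>t_0)}{\p(C\ge s)}\in(0,1],\qquad l_s=\Lambda_0(t_0)-\Lambda_0(s)>0 .
\]
By \eqref{model}, the failure hazard under $Q$ at time $s$ is $\lambda_0(s)f_s(z)$, where, with $w=e^{\beta_0z}$,
\[
\frac1{f_s(z)}=\frac{P(T\le t_0\mid T\ge s,Z=z)}{w}=\frac{1-c_s}w+c_s\,\frac{1-e^{-l_sw}}w .
\]
The right side is strictly decreasing in $w$, so $f_s$ is strictly increasing. Therefore
\[
U(Q,0)=\int_0^{t_0}Q(t\ge s)\,\mathrm{Cov}_Q\big(z,f_s(z)\mid t\ge s\big)\,\lambda_0(s)\dd s>0 .
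\]
By bounded convergence, $U(Q,b)>0$ for small $b>0$. Hence
\[
\inf_{b>0}I(b)\le H(Q)=-\log P(T\le t_0,|Z|\le L).
\]
Letting $t_0\uparrow\tau$ and $L\to\infty$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:noatom}]
Let $|Z|\le L$. Then (B2) holds, and $S$ lies between two positive constant multiples of $Y$. Whenever $\hb$ exists,
\begin{equation}\label{plug}
\sup_{t\le\tau}|\Lambda_n(t)-\tilde\Lambda_n(t)|\le\big(e^{L|\hb-\beta_0|}-1\big)\tilde\Lambda_n(\tau).
\end{equation}
Since $\tilde\Lambda_n(\tau)\le\Lambda_0(\tau)+\tilde W_n$, we get $W_n\lesssim\tilde W_n+|\hb-\beta_0|$ on $\{|\hb|\le K\}$. By \eqref{tail}, we may take $K$ so large that $\p(|\hb|>K)$ decays exponentially.

\emph{Upper bounds in (i) and (ii).} Put $a=1/\gamma>1$. By monotonicity in $p$, it suffices to treat $p\ge2a$, and then $p-1>a$. Define
\[
\nu=\frac{p/2-a}{p-1-a}\in[0,1/2).
\]
For $p>2a$, direct calculation gives
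\begin{equation}\label{exponents}
\alpha=a-(1+a)\nu=p(1/2-\nu).
\end{equation}
The variable $Y(t)$ is binomial with mean $\mu(t)\asymp n(\tau-t)^\gamma$, and $\p(Y(t)<\mu(t)/2)\le e^{-\mu(t)/8}$. Hence, uniformly in $k\ge1$ and $t$,
\begin{equation}\label{binom}
\E(k+Y(t))^{-m}\lesssim(k+\mu(t))^{-m}\quad(m>0),\qquad
\int_0^\tau\frac{\mathrm dt}{(k+\mu(t))^{m}}\lesssim k^{-m}\Big(\frac kn\Big)^a\quad(m>a).
\end{equation}
Take $k=\lceil n^\nu\rceil$ and $\chi=\1_{\{Y\ge k\}}$, so that $\chi/S\lesssim(k+Y)^{-1}$. By Minkowski's inequality, \eqref{binom} and $\gamma<1$,
\[
\Big\|\int_0^\tau\frac\chi S\dd\Lambda_0\Big\|_{p/2}\lesssim\int_0^\tau\frac{\mathrm dt}{\mu(t)}\lesssim\frac1n .
\]
Also, by \eqref{binom} and the choice of $k$,
\[
\E\int_0^\tau\frac\chi{S^{p-1}}\dd\Lambda_0\lesssim k^{1+a-p}n^{-a}\le n^{-p/2}.
\]
Let $R=\int_0^\tau(1-\chi)\dd\Lambda_0$. Since $1-\chi\le\{2k/(k+Y)\}^{a+1}$, Minkowski's inequality and \eqref{binom} give $\|R\|_p\lesssim(k/n)^a\lesssim n^{-1/2}$.

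Let $A_n$ be the event that $|\hb|\le K$ and no failure occurs while $Y<k$. By \eqref{ros}, \eqref{oracle} and Theorem \ref{th:beta}, $(A_n)$ is $p$-admissible for $\Lambda_n$. If $p=2a$, then $k=1$ and $A_n=\{|\hb|\le K\}$. Letting $K\to\infty$ and using \eqref{lower} proves (i). If $p>2a$, the probability of a failure while $Y<k$ is at most
\[
\E\int_0^\tau(1-\chi)S\dd\Lambda_0\lesssim k\,\E R\lesssim k^{1+a}n^{-a}\lesssim n^{-\alpha}.
\]
This proves the upper bound in (ii).

\emph{Lower bound in (ii).} Now take $k=\lfloor\eta n^\nu\rfloor$, with $\eta>0$ fixed and $n$ large. The constants below do not depend on $\eta$. Let $u=c(k/n)^a$, with $c>0$ so small that $\mu(\tau-u)\le k/4$. By \eqref{model} and $\lambda_0(\tau)>0$,
\[
q_n:=P(\Delta=1,\ T\ge\tau-u)\asymp u^{1+\gamma}\asymp(k/n)^{1+a}.
\]
By \eqref{exponents}, $nq_n\asymp\eta^{1+a}n^{-\alpha}\to0$. Let $B_n$ be the event that exactly one subject fails in $[\tau-u,\tau)$ and $Y(\tau-u)\le k$. Choose this subject, and apply a union bound and Markov's inequality to the others. This gives
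\[
\p(B_n)\ge nq_n\big(1-nq_n-\mu(\tau-u)/k\big)\ge c_1\eta^{1+a}n^{-\alpha}.
\]
On $B_n\cap\{|\hb|\le K\}$, the function $\Lambda_n$ has a jump of size at least $e^{-KL}/k$ before $\tau$. As $\Lambda_0$ is continuous, $W_n\ge e^{-KL}/(2k)$ there. For any $p$-admissible $(A_n)$, Markov's inequality and \eqref{exponents} give
\[
\p\big(A_n\cap B_n\cap\{|\hb|\le K\}\big)\le c_2k^pn^{-p/2}\le c_2\eta^pn^{-\alpha}.
\]
Hence $\liminf_nn^\alpha\p(A_n^c)\ge c_1\eta^{1+a}-c_2\eta^p$. This is positive for small $\eta$, because $p>1+a$.

\emph{Proof of (iii).} For fixed $t<\tau$, the martingale central limit theorem, as in Andersen and Gill (1982), shows that $\sqrt n(\tilde\Lambda_n(t)-\Lambda_0(t))$ is asymptotically centred normal with variance
\[
\int_0^t\frac{\lambda_0(s)}{\E[\1_{\{T\ge s\}}e^{\beta_0'Z}]}\dd s .
\]
For $\gamma\ge1$ this variance tends to infinity as $t\uparrow\tau$, so $\sqrt n\,\tilde W_n\to\infty$ in probability. Since $\E\tilde\Lambda_n(\tau)\le\Lambda_0(\tau)$, Theorem \ref{th:beta} shows that the right side of \eqref{plug} is $O_P(n^{-1/2})$. Thus $\sqrt n\,W_n\to\infty$ in probability. For $p$-admissible $(A_n)$ and any $x>0$,
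\[
\p(A_n)\le\p(\sqrt n\,W_n\le x)+x^{-p}\,\E[\1_{A_n}n^{p/2}W_n^p].
\]
Letting $n\to\infty$ and then $x\to\infty$ gives $\p(A_n)\to0$.
\end{proof}

\vskip 3mm
\noindent BIBLIOGRAPHY

Andersen, P. K. and Gill, R. D. (1982), Cox's regression model for counting processes: a large sample study. {\it Ann. Statist.}, {\bf 10}, 1100--1120.

Bryson, M. C. and Johnson, M. E. (1981), The incidence of monotone likelihood in the Cox model. {\it Technometrics}, {\bf 23}, 381--383.

Chen, K. and Lo, S.-H. (1997), On the rate of uniform convergence of the product-limit estimator: strong and weak laws. {\it Ann. Statist.}, {\bf 25}, 1050--1087.

Cox, D. R. (1972), Regression models and life-tables. {\it J. Roy. Statist. Soc. Ser. B}, {\bf 34}, 187--220.

Dembo, A. and Zeitouni, O. (1998), Large deviations techniques and applications. Second edition, Springer, New York.

Durot, C. and Musta, E. (2019a), Results on standard estimators in the Cox model. arXiv:1908.07456.

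Durot, C. and Musta, E. (2019b), On the $L_p$-error of the Grenander-type estimator in the Cox model. arXiv:1907.06933.

Dzhaparidze, K. and Valkeila, E. (1990), On the Hellinger type distances for filtered experiments. {\it Probab. Theory Related Fields}, {\bf 85}, 105--117.

Gill, R. D. (1983), Large sample behaviour of the product-limit estimator on the whole line. {\it Ann. Statist.}, {\bf 11}, 49--58.

Groeneboom, P., Oosterhoff, J. and Ruymgaart, F. H. (1979), Large deviation theorems for empirical probability measures. {\it Ann. Probab.}, {\bf 7}, 553--586.

Hohmann, N. (2019), Large deviations of the estimated cumulative hazard rate. arXiv:1907.02033.

Jacobsen, M. (1989), Existence and unicity of MLEs in discrete exponential family distributions. {\it Scand. J. Statist.}, {\bf 16}, 335--349.

Kuchibhotla, A. K. (2018), Deterministic inequalities for smooth M-estimators. arXiv:1809.05172.

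Negri, I. and Nishiyama, Y. (2017), Moment convergence of $Z$-estimators. {\it Stat. Inference Stoch. Process.}, {\bf 20}, 387--397.

Tsiatis, A. A. (1981), A large sample study of Cox's regression model. {\it Ann. Statist.}, {\bf 9}, 93--108.

Ye, H., Zhang, X. and Zhou, H. (2022), A modern theory for high-dimensional Cox regression models. arXiv:2204.01161.

\end{document}
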